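# How Often Is the Adjustment Needed? Nonexistence of Empirical Likelihood for Long-memory Time Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Piyadi Gamage, Ning and Gupta (2016) adjusted the empirical likelihood for ARFIMA models because the unadjusted version may be undefined. We determine how likely this is at the true parameter of a Gaussian ARFIMA$(p,d,q)$ process with $n$ periodogram ordinates. If the maximal correlation between past and future is below an explicit constant, about $0.886$, the probability has exact order
$$(1-e^{-1})^n\,n^{\lfloor (p+q+1)/2\rfloor-\kappa(d)},\qquad \kappa(d)=\frac{d^2}{2}-\frac1{2\pi^2}\arcsin^2\Big(\frac{e-2}{e-1}\sin\pi d\Big).$$
The constant cannot be raised above $0.9$. For every parameter value we obtain the exponential rate from a variational formula. Under strong dependence this rate is smaller than the one predicted by independent ordinates. As $d\to1/2$ it vanishes like an explicit multiple of $(1-2d)\log\{1/(1-2d)\}$.

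**Keywords**: Adjusted empirical likelihood; ARFIMA models; Convex hull constraint; Large deviations; Periodogram; Whittle's likelihood.

## 1 Introduction

An empirical likelihood (EL) is positive only if some positive weighting of the estimating functions sums to zero (Owen, 2001). Monti (1997) built an EL for short-memory series from the terms of Whittle's score, and Yau (2012) carried it over to autoregressive fractionally integrated moving average (ARFIMA) models. Chen, Variyath and Abraham (2008) ensured existence by adding a pseudo-observation, whose size was later optimized by Liu and Chen (2010). Piyadi Gamage, Ning and Gupta (2016) applied this adjustment to Yau's method.

The probability of the event that the adjustment removes has been studied in other settings. For independent, identically distributed estimating functions, Tsao (2004) related it to the formula of Wendel (1962), which is extremal by Wagner and Welzl (2001). Zhang and Shao (2016) studied it for blockwise EL in the time domain. In the frequency domain it is known to tend to zero (Nordman and Lahiri, 2006; Yau, 2012), and the higher-order theory of Chan, Chen and Yau (2014) works to polynomial accuracy. We know of no determination of its order, or of its exponential rate, even for ARMA models.

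The obstacle is dependence between periodogram ordinates. Under long memory it persists at the lowest frequencies (Hurvich and Beltrao, 1993). More importantly here, correlations of order $1/n$ between all pairs of Fourier transforms can change an exponential rate. Bercu, Gamboa and Rouault (1997) found a related effect of extreme eigenvalues for Gaussian quadratic forms. The covariance matrix involved is essentially a Toeplitz matrix preconditioned by a circulant. Chan and Strang (1989) linked the limiting eigenvalues of such matrices to a Hankel matrix, and Yeung and Chan (1993) found logarithmically many outliers for symbols with jumps. Subba Rao and Yang (2021) studied the same boundary effect in the Whittle likelihood.

In this paper we find the exponential rate for every Gaussian ARFIMA model with $0\le d<1/2$, and the exact order below an explicit dependence threshold. Section 2 expresses nonexistence through signs of periodogram residuals. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Proofs are in the Appendix.

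## 2 The Convex Hull Constraint for ARFIMA Models

Let $Z_t$ satisfy
$$\Phi(B)(1-B)^dZ_t=\Theta(B)a_t,\qquad 0\le d<\tfrac12,\tag{2.1}$$
where $B$ is the backshift and the $a_t$ are independent $N(0,\sigma^2)$. The polynomials $\Phi$ and $\Theta$ have exact degrees $p$ and $q$, constant term one, no common root and no root in the closed unit disc. The parameter $\beta$ consists of their coefficients, $d$ and $\sigma^2$. Put $r=p+q$. The spectral density is
$$g(\omega)=\frac{h(e^{i\omega})}{2\pi\{2\sin(\omega/2)\}^{2d}},\qquad h(z)=\sigma^2\frac{\Theta(z)\Theta(1/z)}{\Phi(z)\Phi(1/z)},\qquad 0<\omega\le\pi .$$

We observe $Z_1,\dots,Z_T$ with $T=2n+1$. Let $I(\omega_j)$ be the periodogram at $\omega_j=2\pi j/T$, and let $g_j=g(\omega_j)$. The estimating functions are
$$\psi_j=\Big\{\frac{I(\omega_j)}{g_j}-1\Big\}\frac{\partial\log g_j}{\partial\beta},\qquad j=1,\dots,n .$$
Our object, with everything evaluated at the true $\beta$, is
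$$\pi_n=\Pr\Big(\text{there are no }p_1,\dots,p_n>0\text{ with }\sum_jp_j\psi_j=0\Big).$$
No confidence region based on the unadjusted EL, with any finite critical value, has coverage above $1-\pi_n$.

Let $\mathcal V$ be the span of the components of $\partial\log g/\partial\beta$, as functions on $(0,\pi)$. Call $S\subset\{1,\dots,n\}$ *separable* if some nonzero $f\in\mathcal V$ has $f(\omega_j)\ge0$ for $j\in S$ and $f(\omega_j)\le0$ for $j\notin S$. A nonzero $f\in\mathcal V$ has at most $2r+1$ zeros (Lemma 2). For $n>2r+1$, the separating hyperplane theorem therefore gives
$$\pi_n=\sum_{S\text{ separable}}\pi_n(S),\qquad \pi_n(S)=\Pr\big[\{j:I(\omega_j)>g_j\}=S\big].\tag{2.2}$$

## 3 The Probability of Nonexistence

Let $G$ be complex normal with independent $N(0,1/2)$ real and imaginary parts, and put
$$P_+(\zeta)=\Pr(|\zeta+G|>1),\qquad P_-(\zeta)=1-P_+(\zeta),\qquad R_0=-\log(1-e^{-1})\approx0.4587 .$$
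Define
$$\tau_c=\sup_{t>0}\frac{R_0+\log P_+(\sqrt t)}{t},\qquad \rho_c=\frac1{1+\tau_c}.$$
Here $P_+(\sqrt t)=\Pr(N_1\le N_t)$ for independent Poisson variables with means $1$ and $t$. Numerical evaluation gives $\tau_c\approx0.1292$ and $\rho_c\approx0.8856$.

For a finitely supported real sequence $c=(c_t)$, write $A_-=\sum_{t\le0}c_tZ_t$ and $A_+=\sum_{t\ge1}c_tZ_t$. The maximal correlation between past and future is $\rho=\sup_c\operatorname{corr}(A_-,A_+)$. We write $u_n\asymp v_n$ if $u_n/v_n$ is bounded away from $0$ and $\infty$ for large $n$.

**Theorem 1.** *Let $s=(e-2)/(e-1)$ and $\kappa(d)=\frac12\{d^2-\pi^{-2}\arcsin^2(s\sin\pi d)\}$.*

*(i) For every model (2.1),*
$$\Pr\{I(\omega_j)<g_j\text{ for all }j\le n\}\asymp(1-e^{-1})^n\,n^{-\kappa(d)}.$$

*(ii) If $\rho<\rho_c$, then*
$$\pi_n\asymp(1-e^{-1})^n\,n^{\lfloor(p+q+1)/2\rfloor-\kappa(d)}.$$

For independent exponential ordinates, the same proof gives (ii) with $\kappa=0$. Below the threshold, dependence therefore changes only the power of $n$.

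To cover all parameters, let $L^2$ be the space of square integrable complex functions on $(0,\pi)$, with real inner product $\langle m,m'\rangle=\pi^{-1}\operatorname{Re}\int_0^\pi\bar m\,m'$. The functions
$$m_c(\omega)=\{2\pi g(\omega)\}^{1/2}\sum_tc_te^{i(t-1/2)\omega}$$
are dense in $L^2$, and $\|m_c\|^2=\operatorname{Var}(A_-+A_+)$. Lemma 1 shows that
$$\langle m_c,\Lambda m_c\rangle=\operatorname{Var}A_-+\operatorname{Var}A_+\tag{3.1}$$
defines a bounded, invertible, self-adjoint operator $\Lambda$. For $m\in\mathbb C$ put
$$J_\pm(m)=\sup_{\zeta\in\mathbb C}\{-\log P_\pm(\zeta)-|\zeta-m|^2\}.$$

**Theorem 2.** *For every model (2.1), $-n^{-1}\log\pi_n$ converges to*
$$\mathcal R=\inf_{0\ne f\in\mathcal V,\ m\in L^2}\Big\{\langle m,\Lambda^{-1}m\rangle+\frac1\pi\int_0^\pi J_{\operatorname{sgn}f(\omega)}(m(\omega))\,d\omega\Big\}.\tag{3.2}$$
*Moreover $0<\mathcal R\le R_0$, and $\mathcal R=R_0$ if $\rho<\rho_c$.*

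**Theorem 3.** *Fix $\Phi$, $\Theta$ and $\sigma^2$. As $d\uparrow1/2$,*
$$\mathcal R\sim\pi\,\max_{0\le\omega\le\pi}\frac{\sin(\omega/2)\,h(e^{i\omega})}{h(1)}\;(1-2d)\log\frac1{1-2d}.$$

Thus, as $d$ increases, every ARFIMA family eventually has $\mathcal R<R_0$. No exponential rate holds uniformly over the stationary range.

## 4 Examples

The bounds in this section are derived in Appendix A.6.

### 4.1 ARFIMA(0,d,0) model

Here $\rho=\sin\pi d$, so Theorem 1(ii) applies for $d<\pi^{-1}\arcsin\rho_c\approx0.346$. For $d=0.1$, $0.2$ and $0.3$, the exponent $\kappa(d)$ is about $0.004$, $0.017$ and $0.039$.

At $d=0.49$, the largest value simulated by Piyadi Gamage et al. (2016), we have $\mathcal R<0.36$. The independence approximation then understates $\pi_n$ by a factor of at least $e^{0.09n}$ for large $n$.

### 4.2 ARFIMA(1,d,0) model

At the point $(\phi,d)=(0.2,0.3)$ used in that paper, $\rho<0.87$. Hence $\pi_n\asymp(1-e^{-1})^nn^{1-\kappa(0.3)}$.

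At $(\phi,d)=(0.9,0)$ we have $\rho=0.9$ and $\mathcal R<0.45<R_0$. So $\rho_c$ in Theorem 1(ii) cannot be replaced by any number above $0.9$.

## 5 Discussion

At a fixed true parameter, nonexistence contributes only an exponentially small amount to the coverage error. Any gain of polynomial order from the adjustment must come from samples on which the unadjusted EL already exists.

The proofs display two routes to nonexistence. In the first, all but a few ordinates fall below the spectrum. In the second, the two ends of the sample differ by an amount of order $\sqrt n$, and leakage from this jump lifts the ordinates above the spectrum. The second route becomes cheap as $d\to1/2$.

The results are asymptotic and assume Gaussian noise. For $\rho\ge\rho_c$ we obtain the exponential rate but not the polynomial factor. For fractional noise we do not locate the first $d$ at which $\mathcal R<R_0$, beyond placing it between about $0.346$ and $0.49$.

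## Appendix

We identify $\mathbb C$ with $\mathbb R^2$, so inner products, traces and determinants are real. Positive constants $c$ and $C$ may depend on $\beta$, and $n$ is large. We use three classical results.

* **Anderson (1955).** A centred Gaussian law gives a symmetric convex set at least as much mass as any translate of that set.
* **McMullen (1970).** A polytope in $\mathbb R^D$ with at most $n$ vertices has $O(n^{\lfloor D/2\rfloor})$ facets.
* **Kac (1954), Akhiezer (1964).** Let $w$ be real, even, continuous and exponentially decaying, with integrable Fourier transform $\hat w>-1$. If $W_L$ has kernel $w(u-u')$ on an interval of length $L$, then $\log\det(I+W_L)=\frac L{2\pi}\int\log(1+\hat w)+O(1)$ as $L\to\infty$.

### A.1 Covariance of the Fourier transforms

Put
$$X_j=(2\pi Tg_j)^{-1/2}\sum_{t=1}^TZ_te^{i(t-1/2)\omega_j},$$
so that $|X_j|^2=I(\omega_j)/g_j$. Let $X=(X_j)$ have covariance matrix $\Gamma/2$. Set $K=\Gamma-I$ and $H=I-\Gamma^{-1}$, with $2\times2$ blocks $K_{jl}$ and $H_{jl}$.

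For $x\in\mathbb C^n$, let $\tilde x\in L^2$ equal $x_j$ on $(\omega_{j-1},\omega_j]$ and zero beyond $\omega_n$. Then $\|\tilde x\|^2=2|x|^2/T$. The matrix $K$ corresponds to the operator $\tilde K$ with step kernel $(T/2)K_{jl}$ relative to $d\omega/\pi$.

**Lemma 1.**

*(a) $\|K_{jl}\|\le Cj^{-d}l^{d-1}$ for $j\le l$. Hence $\sum_l\|K_{jl}\|^2\le C/j$.*

*(b) The operator $\Lambda$ in (3.1) exists, and $\tilde K\to\Lambda-I$ strongly. The compressions to any $[\eta,\pi]$, $\eta>0$, converge in Hilbert–Schmidt norm.*

*(c) $\sin\pi d\le\rho<1$, $\Gamma\ge I/2$ for large $n$, and $\limsup\|\Gamma\|\le1/(1-\rho)$.*

*(d) For $0\le\alpha\le1$,*
$$\log\det\{I+(1-\alpha)K\}=\{d^2-\pi^{-2}\arcsin^2(\alpha\sin\pi d)\}\log n+O(1).$$

Part (a) is of a familiar type; compare Moulines and Soulier (1999).

*Proof. Step 1: an exact formula.* Choose $y_0\in(0,1)$ so that $h$ has no zero or pole in $e^{-y_0}\le|z|\le1$. In the Fourier integral for the autocovariance $\gamma_t$, shrink the unit circle to $|z|=e^{-y_0}$, keeping the cut along the positive axis. This gives
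$$\gamma_t=\int z^{|t|}\mu(dz).$$
On the smaller circle, $\mu$ is a complex measure whose variation is bounded uniformly in $d$. On the segment $z=e^{-y}$, $0<y\le y_0$, it is the nonnegative measure
$$\pi^{-1}\sin(\pi d)\,h(e^{-y})\{2\sinh(y/2)\}^{-2d}\,dy .$$
With $D_z=1-2z\cos\omega+z^2$, we have $2\pi g=\int(1-z^2)D_z^{-1}\mu(dz)$.

Let $u_z^+=(1+z)\sin(\omega/2)/D_z$ and $u_z^-=(1-z)\cos(\omega/2)/D_z$. These are the sums over $t\ge1$ of $z^{t-1}\sin\{(t-\frac12)\omega\}$ and $z^{t-1}\cos\{(t-\frac12)\omega\}$. Subtracting the two tails from the sum over all integers gives, for $\omega=\omega_l$ and $1\le t'\le T$,
$$\sum_{t=1}^Tz^{|t-t'|}\sin\{(t-\tfrac12)\omega\}=\frac{1-z^2}{D_z}\sin\{(t'-\tfrac12)\omega\}+(z^{t'}-z^{T+1-t'})u_z^+ .$$
For cosines, the last term is $-(z^{t'}+z^{T+1-t'})u_z^-$.

Time reversal conjugates $X$, so its real and imaginary parts are independent. Sum the identities against the corresponding sine or cosine in $t'$, and integrate with respect to $\mu$. With $v_z^\pm=u_z^\pm/\sqrt{2\pi g}$, the matrix $K$ acts on imaginary parts by $K^+$ and on real parts by $K^-$, where
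$$K^\pm_{jl}=\pm\frac4T\int z(1-z^T)\,v_z^\pm(\omega_j)\,v_z^\pm(\omega_l)\,\mu(dz).\tag{A.1}$$

*Step 2: low frequencies.* The circle contributes entries $O(1/n)$ and trace norm $O(1)$ to (A.1). The segment, absent if $d=0$, contributes
$$\pm\frac{2c_d}{T}\int_0^{y_0}(1-e^{-Ty})E_y^\pm(\omega_j)E_y^\pm(\omega_l)\frac{dy}y,\qquad c_d=\frac{2\sin\pi d}{\pi}.\tag{A.2}$$
Here $0\le E_y^\pm(\omega)=F_y^\pm(\omega)\{1+O(y+\omega)\}$ uniformly, with
$$F_y^+(\omega)=\frac{y^{1/2-d}\omega^{1+d}}{y^2+\omega^2},\qquad F_y^-(\omega)=\frac{y^{3/2-d}\omega^{d}}{y^2+\omega^2}.$$
By partial fractions, the model kernel $\mathcal K_0^\pm=\pm c_d\int_0^\infty F_y^\pm\otimes F_y^\pm\,dy/y$ equals $\pi(\omega\omega')^{-1/2}w_\pm(\log(\omega/\omega'))$, where
$$w_\pm(u)=\pm\frac{\tan\pi d}{\pi}\,\frac{\sinh\{(\frac12\pm d)u\}}{\sinh u},\qquad \hat w_\pm(\lambda)=\frac{\pm\sin\pi d}{\cosh\pi\lambda\mp\sin\pi d}.$$
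In the variable $\log\omega$, this operator is convolution with $w_\pm$. We obtain
$$|K_{jl}^\pm|\le C(jl)^{-1/2}|w_\pm(\log(l/j))|+C/n,$$
which proves (a).

*Step 3: the limit.* The kernels of $\tilde K^\pm$ converge pointwise to
$$\mathcal K^\pm(\omega,\omega')=\pm2\int z\,v_z^\pm(\omega)v_z^\pm(\omega')\,\mu(dz).\tag{A.3}$$
For $\omega\le\omega'$ they are dominated by $C\omega^{-d}\omega'^{\,d-1}$. This dominating kernel defines a bounded operator, by Schur's test with weight $\omega^{-1/2}$, and it is square integrable off $(0,\eta)^2$. Thus $\tilde K$, with its compression to $(0,\eta)$ removed, converges in Hilbert–Schmidt norm. It follows that $\tilde K\to\mathcal K=\mathcal K^+\oplus\mathcal K^-$ strongly.

To identify $\mathcal K$, take $x_j=m_c(\omega_j)$. Discrete orthogonality gives
$$\langle x,X\rangle=\tfrac12\sqrt T\sum_tc_t(Z_{[t]}-\bar Z),$$
where $[t]\in\{1,\dots,T\}$ is congruent to $t$ modulo $T$. Since $\gamma_t\to0$, we have $(2/T)\langle x,\Gamma x\rangle\to\operatorname{Var}A_-+\operatorname{Var}A_+$. Also $\tilde x\to m_c$. Hence $\Lambda=I+\mathcal K$ satisfies (3.1), proving (b).

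By (3.1) and the definition of $\rho$, we have $\Lambda\ge I/(1+\rho)$ and $\|\Lambda\|=1/(1-\rho)$. In particular $\rho<1$. As $\eta\to0$, $\eta\mathcal K^+(\eta\omega,\eta\omega')\to\mathcal K_0^+(\omega,\omega')$ with the same domination. Rescaling test functions gives $\|\Lambda\|\ge1+\hat w_+(0)=1/(1-\sin\pi d)$, so $\rho\ge\sin\pi d$.

*Step 4: extreme eigenvalues.* For $0<a<1$, the logarithmic derivative of $\sinh(au)/\sinh u$ has modulus below one. So $|w_\pm(\log x)|/x$ decreases in $x$, and
$$\sum_l|w_\pm(\log(l/j))|/l\le\int|w_\pm|.$$
By Schur's test with weight $l^{-1/2}$, the matrix with entries $(jl)^{-1/2}|w_\pm(\log(l/j))|$ has norm at most $\sin\pi d/(1\mp\sin\pi d)$.

Consider the block $\omega_j,\omega_l\le\eta'$, where $\eta'\le\eta$. The part $y\le\eta$ of (A.2) is semidefinite with sign $\pm$, and its entries are at most $1+C\eta$ times those just considered. The rest of the block has norm $O_\eta(\eta')$. Choosing $\eta$ and then $\eta'$ small puts the spectrum of the block arbitrarily close to
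$$\mathcal J=[-\rho/(1+\rho),\ \rho/(1-\rho)].$$

Now let unit vectors $x_n\in L^2$ converge weakly to $x$. Step 3 gives
$$\langle x_n,\tilde Kx_n\rangle=\langle x,\mathcal Kx\rangle+\langle x_n-x,\tilde K_{(0,\eta')}(x_n-x)\rangle+o(1),$$
while $\|x\|^2+\|x_n-x\|^2\to1$. The spectrum of $\mathcal K$ lies in $\mathcal J$. Hence every limit point of eigenvalues of $K$ lies in $\mathcal J$, which proves (c).

*Step 5: the determinant.* Put $\delta=\frac12-d$ and omit the signs. We have $F_y\le y^{-1/2}\min\{1,(\omega/y)^{d-1}\}$ and $|F_y'|\le3F_y/\omega$. Let $F_y^\circ$ be the restriction of $F_y$ to $[\omega_1,\pi]$, and let $\tilde E_y$ be the step function with values $E_y(\omega_j)$. Both have bounded norm, and integration gives
$$\begin{aligned}
\|\tilde E_y\|+\|F_y^\circ\|&\le C(Ty)^\delta&&(y<\omega_1),\\
\|\tilde E_y-F_y^\circ\|&\le C\{(Ty)^{-1/2}+y^\delta\}&&(\omega_1\le y\le y_0),\\
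\|F_y^\circ\|&\le Cy^{-1/2}&&(y>y_0).
\end{aligned}$$
These bounds are integrable against $dy/y$ uniformly in $T$, as is $e^{-Ty}$ on $y\ge\omega_1$. So $\tilde K$ differs from the compression of $\mathcal K_0$ to $[\omega_1,\pi]$ by $O(1)$ in trace norm.

Both operators are at least $-I/2$, so the corresponding log determinants differ by $O(1)$. Apply the Kac–Akhiezer formula with $L=\log(\pi/\omega_1)$. Part (d) follows from
$$\prod_\pm\{1+(1-\alpha)\hat w_\pm\}=\frac{\cosh^2\pi\lambda-\alpha^2\sin^2\pi d}{\cosh^2\pi\lambda-\sin^2\pi d}$$
and
$$\frac1{2\pi}\int_{\mathbb R}\log\Big(1-\frac{b^2}{\cosh^2\pi\lambda}\Big)d\lambda=-\frac{\arcsin^2b}{\pi^2},\qquad 0\le b<1 .$$
The last identity is checked by differentiating in $b$. ∎

### A.2 Proof of Theorem 1(i)

Let $\nu$ be the law of $G$ given that it lies in the unit disc $\mathbb D$. It has mean zero and covariance $(s/2)I_2$. We have
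$$\pi_n(\emptyset)=e^{-nR_0}(\det\Gamma)^{-1/2}e^{\Xi(1)},\qquad \Xi(t)=\log\int e^{t\langle x,Hx\rangle}\,d\nu^{\otimes n}.$$
For $0\le t\le1$, let $E_t$ denote expectation when $X$ has density proportional to $\exp\{-\langle x,(I-tH)x\rangle\}$ on $\mathbb D^n$. Since $I-tH\ge cI$, completing the square and applying Anderson's inequality gives $E_te^{\langle b,X\rangle}\le e^{C|b|^2}$. Hence $E_t\langle b,X\rangle^4\le C|b|^4$.

Put
$$M=H(I-tsH)^{-1}=K\{I+(1-ts)K\}^{-1}.$$
Both $H$ and $M$ have the form $K+KAK$ with $\|A\|\le C$. By Lemma 1(a), their $j$th block rows have norm $O(j^{-1/2})$ and their diagonal blocks are $O(1/j)$. Therefore
$$Y_j=\sum_{l\ne j}H_{jl}X_l,\qquad U_j=\sum_{l\ne j}M_{jl}X_l$$
have fourth moments $O(j^{-2})$ under $E_t$.

Given the other coordinates, $X_j$ has law $\nu$ tilted by $\exp\{2t\langle x,Y_j\rangle+t\langle x,H_{jj}x\rangle\}$. Its mean is odd in $Y_j$ and its second moment matrix is even. Their derivatives in $Y_j$ are bounded, because $\nu$ has bounded support. So they equal
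$$tsY_j+O(|Y_j|^3+|Y_j|/j)\qquad\text{and}\qquad(s/2)I_2+O(|Y_j|^2+1/j).$$
Since $H=M-tsMH$,
$$\Xi'(t)=E_t\langle X,HX\rangle=\sum_jE_t\langle U_j+M_{jj}X_j,\ X_j-tsY_j-tsH_{jj}X_j\rangle .$$
Conditioning gives $E_t\langle U_j,X_j-tsY_j\rangle=O(j^{-2})$ and $E_t\langle M_{jj}X_j,X_j\rangle=(s/2)\operatorname{tr}M_{jj}+O(j^{-2})$. The remaining terms are $O(j^{-3/2})$.

Thus $\Xi'(t)=(s/2)\operatorname{tr}M+O(1)$ uniformly in $t$, and $\Xi(1)=-\frac12\log\det(I-sH)+O(1)$. As $\Gamma(I-sH)=I+(1-s)K$, Lemma 1(d) completes the proof. ∎

### A.3 Proof of Theorem 1(ii)

Put $N=\lfloor(r+1)/2\rfloor$.

**Lemma 2.** *A nonzero $f\in\mathcal V$ has at most $2r+1$ zeros. There are at most $C(\ell+2)^{r+1}n^N$ separable sets of size at most $\ell$, and at least $cn^N$ of size $N$.*

*Proof.* Use the variable $x=4\sin^2(\omega/2)$. Then $Q=|\Phi(e^{i\omega})\Theta(e^{i\omega})|^2$ is a polynomial in $x$ of degree $r$, positive on $[0,4]$. The $r+1$ derivatives of $\log g$ other than that in $d$ have the form $Q_1/Q$ with $\deg Q_1\le r$.

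These derivatives are linearly independent. Indeed, suppose $b+\operatorname{Re}(A_1/\Phi+A_2/\Theta)=0$ on the unit circle, where $A_1$ and $A_2$ vanish at zero and have degrees at most $p$ and $q$. Then $b=0$ and $A_1\Theta=-A_2\Phi$, which forces $A_1=A_2=0$. Hence
$$\mathcal V=\{b\log x+Q_1(x)/Q(x):\ b\in\mathbb R,\ \deg Q_1\le r\}.$$
For nonconstant $f\in\mathcal V$, $xQ^2f'$ is a nonzero polynomial of degree at most $2r$. Rolle's theorem gives the bound on zeros.

The upper count uses the sampling argument of Clarkson and Shor (1989). Choose a basis $1,f_1,\dots,f_{r+1}$ of $\mathcal V$, and map each $\omega_j$ to $(f_i(\omega_j))_i\in\mathbb R^{r+1}$. The functions separating a given $S$, together with zero, form a pointed polyhedral cone. An extreme ray of this cone gives an oriented hyperplane through $r+1$ affinely independent points, with at most $|S|$ points strictly on its positive side. Each hyperplane accounts for at most $2^{2r+1}$ sets $S$.

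Retain each point independently with probability $1/(\ell+2)$. Consider one of these hyperplanes with at most $\ell$ points on its positive side. With probability at least $e^{-1}(\ell+2)^{-r-1}$, its $r+1$ defining points are retained and no point on its positive side is. It then supports a facet of the convex hull of the retained points, or is their affine hull. There are $O(n^N)$ such hyperplanes by McMullen's theorem. Taking expectations proves the upper count.

For the lower count, let $|S|=N$ and $\Pi(x)=\prod_{j\in S}(x-x_j)^2$, where $x_j=4\sin^2(\omega_j/2)$. If $r$ is even, $-\Pi/Q$ belongs to $\mathcal V$ and separates $S$. If $r$ is odd, consider
$$f(x)=-\frac{\Pi(x)}{Q(x)}\int_0^\infty\frac{Q(-t)}{(t+x)\Pi(-t)}\,dt .$$
The difference
$$\frac{\Pi(x)Q(-t)}{(t+x)\Pi(-t)}-Q(x)\Big\{\frac1{t+x}-\frac1{t+1}\Big\}$$
is a polynomial in $x$ of degree at most $r$. Integrating over $t$ shows that $f\in\mathcal V$.

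Suppose that $x_j\le\eta$ for all $j\in S$. Choose $t_0>0$ with $Q(-t)\ge Q(0)/2$ on $[0,t_0]$. For $\eta\le t_0$, this range contributes at least $c\eta^{-r}$ to the integral in $f$, and the rest contributes $O(1)$, uniformly in $0<x<4$. For a small fixed $\eta$ the integral is therefore positive, and $f$ separates $S$. There are at least $cn^N$ such sets. ∎

Define $\Psi(\tau)=\inf_\zeta\{\tau|\zeta|^2-\log P_+(\zeta)\}$ for $\tau>0$. The infimum is attained, so $\Psi(\tau)>0$, and $\Psi(\tau)>R_0$ when $\tau>\tau_c$.

**Lemma 3.** *Fix $\tau>0$ with $\tau\rho<1-\rho$. Uniformly over $S$, with $\ell=|S|$,*
$$\pi_n(S)\le\pi_n(\emptyset)\exp[-\{\Psi(\tau)-R_0\}\ell+C\ell^{2/3}].$$
*Also $\pi_n(S)\ge c\,\pi_n(\emptyset)$ for all $S$ of size $N$.*

*Proof.* Let $\varphi(x)$ be the density of $X$ at $X_S=x$, integrated over $X_j\in\mathbb D$ for $j\notin S$. Then
$$\varphi(0)\,e^{-\langle x,(I-H_{SS})x\rangle}\le\varphi(x)\le\varphi(0)\,e^{-\langle x,(\Gamma_{SS})^{-1}x\rangle}.\tag{A.4}$$
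The left inequality follows from the symmetry of $\mathbb D$ and $\cosh\ge1$. The right one is Anderson's inequality for the conditional law given $X_S$. Integrating (A.4) and using $\Gamma^{-1}\le2I$ gives the second assertion.

For the first, let $\ell\ge1$. Jensen's inequality under $\nu^{\otimes\ell}$ and $|\operatorname{tr}H_{SS}|\le C\log(e\ell)$ give
$$\pi_n(\emptyset)\ge\varphi(0)\,\pi^\ell\exp\{-\ell R_0-C\log(e\ell)\}.$$
Let $A$ be the positive part of the symmetric matrix $K_{SS}$. By Lemma 1, $\operatorname{tr}A\le C\{\ell\log(e\ell)\}^{1/2}$ and $\tau\|A\|\le1-c$. Let $\zeta\sim N(0,A/2)$. Using $\Gamma_{SS}\le I+A$ in (A.4),
$$\pi_n(S)\le\varphi(0)\,\pi^\ell\det(I+A)^{1/2}\,E\prod_{j\in S}P_+(\zeta_j).$$
Since $P_+(\zeta_j)\le\exp\{-\Psi(\tau)+\tau|\zeta_j|^2\}$, the expectation is at most $e^{-\ell\Psi(\tau)}\det(I-\tau A)^{-1/2}$. Both determinant factors are at most $e^{C\operatorname{tr}A}$. ∎

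If $\rho<\rho_c$, we can take $\tau>\tau_c$ in Lemma 3. Summing (2.2) with Lemmas 2 and 3 gives $\pi_n\asymp n^N\pi_n(\emptyset)$. Part (i) now proves Theorem 1(ii). ∎

For general $\rho$, the same sum gives
$$\liminf\,(-n^{-1}\log\pi_n)\ge\min\{R_0,\Psi(\tau)\}>0.\tag{A.5}$$

### A.4 Proof of Theorem 2

Write $\mathcal I(f,m)$ for the expression minimized in (3.2). Let $\mathbb D_-=\mathbb D$ and let $\mathbb D_+$ be its complement. Completing the square gives
$$\bar J_\pm(m):=J_\pm(m)+|m|^2=\sup_\zeta\big\{2\langle\zeta,m\rangle-\log E(e^{2\langle\zeta,G\rangle};\,G\in\mathbb D_\pm)\big\}.$$
These functions are convex and radial, $\bar J_-(0)=R_0$, and $\bar J_-(m)=\infty$ for $|m|>1$. Taking $f=-1$ and $m=0$ shows that $\mathcal R\le R_0$.

Every $m$ in the interior of the convex hull of $\mathbb D_\pm$ is the mean of an exponentially tilted law on $\mathbb D_\pm$. This law is that of $\zeta+G$ conditioned on $\mathbb D_\pm$, for the maximizing $\zeta$. Its relative entropy with respect to the law of $G$ is $\bar J_\pm(m)$.

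*Lower bound on $\pi_n$.* Suppose $\mathcal I(f,m)<\infty$, and write
$$\mathcal I(f,m)=\frac1\pi\int_0^\pi\bar J_{\operatorname{sgn}f}(m)-\langle m,(I-\Lambda^{-1})m\rangle .$$
Average $m$ over a fine partition into intervals on which $f$ has constant sign, and multiply by a number just below one. This does not increase the first term, and it changes the second arbitrarily little. So we may take $m$ to be a step function with $|m|<1$ where $f<0$.

Let $\mathbb Q$ be the product of the tilted laws with means $m_j=m(\omega_j)$ on $\mathbb D_{\operatorname{sgn}f(\omega_j)}$. At a partition point, use either adjacent interval. Under $\mathbb Q$ the EL is undefined almost surely. Hence $-\log\pi_n$ is at most the relative entropy of $\mathbb Q$ with respect to the law of $X$, which is
$$\sum_j\bar J_{\operatorname{sgn}f(\omega_j)}(m_j)-E_{\mathbb Q}\langle X,HX\rangle+\tfrac12\log\det\Gamma .$$
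The log determinant is $O(\log n)$. So is the contribution of the covariances of $\mathbb Q$, since $H_{jj}=O(1/j)$. By Lemma 1(b) and (c), $(I+\tilde K)^{-1}\to\Lambda^{-1}$ strongly. The entropy is therefore $n\mathcal I(f,m)+o(n)$.

*Upper bound on $\pi_n$.* Choose $C_0$ with $\Pr(\|\tilde X\|>C_0)\le e^{-n}$; this suffices because $\mathcal R<1$. The product of the unit sphere of $\mathcal V$ and the ball $\|m\|\le C_0$, with the weak topology on the ball, is compact. Fix a point $(f,m)$ in it and $\eta>0$.

Let $U\subset(0,\pi)$ be a finite union of closed intervals containing no zero of $f$. Let $\Lambda_U$ be the compression of $\Lambda$ to $U$, and $m_U$ the restriction of $m$. Then $\langle m_U,\Lambda_U^{-1}m_U\rangle$ is the supremum of $2\langle b,m\rangle-\langle b,\Lambda b\rangle$ over $b$ supported on $U$. It increases to $\langle m,\Lambda^{-1}m\rangle$ as $U$ exhausts $\{f\ne0\}$.

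Since $J_\pm\ge0$, monotone convergence and approximation of simple functions give such a set $U$ and a continuous function $\zeta$ on $U$ with
$$-\Omega(m)-\frac1\pi\int_U\log P_{\operatorname{sgn}f}(\zeta)>\mathcal R-\eta,\qquad \Omega(x)=\|x_U-\zeta\|^2-\langle x_U,\Lambda_U^{-1}x_U\rangle .$$
The operator $I-\Lambda_U^{-1}$ is compact, so $\Omega$ is weakly continuous on the ball.

Consider the density of $(X_j)_{\omega_j\in U}$ relative to independent variables distributed as $\zeta(\omega_j)+G$. By Lemma 1(b), it is $\exp\{n\Omega(\tilde X)+o(n)\}$, uniformly on $\|\tilde X\|\le C_0$. Here the log determinant is $O(\sqrt n)$, because the Hilbert–Schmidt norm of this block of $K$ is bounded.

Take a neighbourhood of $(f,m)$ on which the signs on $U$ are unchanged and $\Omega\le\Omega(m)+\eta$. The probability that some $f^*$ separates the observed sign pattern, with $(f^*,\tilde X)$ in this neighbourhood, is at most
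$$e^{n\{\Omega(m)+\eta\}+o(n)}\prod_{\omega_j\in U}P_{\operatorname{sgn}f(\omega_j)}(\zeta(\omega_j))\le e^{-n(\mathcal R-2\eta)+o(n)}.$$
A finite subcover proves the upper bound. The remaining assertions follow from (A.5) and Theorem 1(ii). ∎

### A.5 Proof of Theorem 3

Put $\varepsilon=1-2d$, $L=\log(1/\varepsilon)$ and $\xi=v_1^+$. In this proof constants are uniform in $d\in[1/4,1/2)$. We have $\gamma_0=\int\mu(dz)\sim h(1)/(\pi\varepsilon)$. Also
$$\xi^{-2}=h(e^{i\omega})\{2\sin(\omega/2)\}^{2-2d}\to2\sin(\omega/2)h(e^{i\omega})$$
uniformly. Let $b_*$ be the maximum of this limit. The claim is that $\mathcal R\sim b_*L/(2\gamma_0)$.

The ratio $v_z^+/v_1^+$ is bounded on the support of $\mu$. On the segment it equals $1+O(\min\{1,y/\omega\})$. Hence (A.3) gives
$$\mathcal K^+(\omega,\omega')=2\xi(\omega)\xi(\omega')\Big\{\gamma_0+O\Big(\log\frac{2\pi}{\min(\omega,\omega')}\Big)\Big\}.\tag{A.6}$$
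The kernel $\mathcal K^-$ is bounded on compact sets away from zero, because $u_z^-$ contains the factor $1-z$.

We also need
$$J_\pm(m)\ge e^{-(|m|+1)^2},\qquad J_+(m)\le1,\qquad J_+(m)\le e^{1-(|m|-2)^2}\quad(|m|\ge2).\tag{A.7}$$
For the first bound, take $\zeta=m$ and use $-\log P_+\ge P_-\ge e^{-(|m|+1)^2}$ and $-\log P_-\ge R_0>e^{-1}$. For the others, $P_+\ge e^{-1}$, so only $|\zeta-m|\le1$ matters in the supremum. Moreover $-\log P_+(\zeta)\le eP_-(\zeta)\le e^{1-(|\zeta|-1)^2}$ for $|\zeta|\ge1$.

Fix $\eta\in(0,1)$ and a compact interval $U\subset(0,\pi)$ on which $\xi^{-2}>(1-\eta)b_*$ for small $\varepsilon$.

For the upper bound, put $A^2=(1+\eta)b_*L$. Choose $b=it1_U$, with $t>0$ determined by $2\gamma_0\langle i\xi,b\rangle=A$. Take $f=1$ and $m=\Lambda b$. By (A.6),
$$\langle m,\Lambda^{-1}m\rangle\sim\frac{A^2}{2\gamma_0},\qquad |m(\omega)|\ge\{1-o(1)\}A\xi(\omega)\quad(\omega\ge\varepsilon).$$
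By (A.7), the integral in (3.2) is at most $2\varepsilon$ for small $\varepsilon$. Thus $\mathcal R\le\{1+\eta+o(1)\}b_*L/(2\gamma_0)$.

For the lower bound it suffices to consider $\mathcal I(f,m)\le\varepsilon L^2$. By (A.6), $\Lambda_U\le CI+2\gamma_0(i\xi)\otimes(i\xi)$. So for some real $A$,
$$\mathcal I(f,m)\ge\langle m_U,\Lambda_U^{-1}m_U\rangle\ge\frac{A^2}{2\gamma_0}+c\,\|m_U-iA\xi_U\|^2 .$$
Consequently $|m|\le|A|\max_U\xi+1$ on at least half of $U$. By (A.7),
$$\varepsilon L^2\ge c\exp\{-(|A|\max_U\xi+2)^2\}.$$
Therefore $A^2\ge\{1-\eta-o(1)\}b_*L$. Letting $\eta\to0$ completes the proof. ∎

### A.6 Calculations for Section 4

*Bounds on $\rho$.* We follow Helson and Szegő (1960). Let $a(z)=\sigma(1-z)^{-d}\Theta(z)/\Phi(z)$, and suppose that $|2\arg a|\le\alpha<\pi/2$ on the unit circle. Then $|\bar a/a-\cos\alpha|\le\sin\alpha$.

The covariance of $A_-$ and $A_+$ is the circle average of $F\bar a/a$, where $F$ is $a^2$ times a polynomial vanishing at zero. The average of $F$ is zero. Subtracting $F\cos\alpha$ and applying the Cauchy–Schwarz inequality gives $\rho\le\sin\alpha$.

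For fractional noise $\alpha=\pi d$, so $\rho=\sin\pi d$ by Lemma 1(c). For $(\phi,d)=(0.2,0.3)$ and $0<\omega<\pi$,
$$0<2\arg a=0.3(\pi-\omega)+2\arctan\frac{0.2\sin\omega}{1-0.2\cos\omega}.$$
The maximum is at $\cos\omega=49/65$ and is below $1.04$. Hence $\rho<0.87$.

*Bounds on $\mathcal R$.* Suppose that $\mathcal K^+\ge\lambda\,\xi\otimes\xi$ for some real $\xi\in L^2$ and $\lambda>0$. In (3.2), take $f=1$, $\zeta=iA\xi$ and $m=E(\zeta+G\mid|\zeta+G|>1)$. Then $m$ is purely imaginary, and
$$J_+(m)=-\log P_+(\zeta)-|\zeta-m|^2,\qquad\langle m,\Lambda^{-1}m\rangle\le\|m-\zeta\|^2+A^2/\lambda .$$
Thus
$$\mathcal R\le\frac{A^2}\lambda-\frac1\pi\int_0^\pi\log P_+(A\xi).\tag{A.8}$$
The function $-\log P_+(\sqrt t)$ decreases from $1$, and the Poisson series shows that it is below $0.175$ at $t=2.2$. It is also convex. Its negative derivative is the mean of the decreasing sequence $\Pr(N_1=i+1)/\Pr(N_1\le i)$ under weights proportional to $t^i\Pr(N_1\le i)/i!$, and these weights increase stochastically with $t$.

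Formulas (A.1) and (A.3) also hold for the following two representations of $\gamma_t$, by the same calculation.

For fractional noise with $\sigma=1$, take $\mu(dz)=\pi^{-1}\sin(\pi d)z^{d-1}(1-z)^{-2d}dz$ on $(0,1)$. At $d=0.49$ we have $\mu[0.9,1)>15$. By Jensen's inequality we may take $\lambda=30$, with $\xi$ the $\mu$-average of $\sqrt z\,v_z^+$ over $[0.9,1)$. With $x=4\sin^2(\omega/2)$,
$$\xi\ge\frac{x^{0.745}}{x+1/90}\ge0.7\qquad(x\ge0.01).$$
The excluded frequencies form a fraction below $0.032$. With $A^2=4.5$, (A.8) gives $\mathcal R\le0.15+0.175+0.032<0.36$.

For AR(1) with $\phi>0$, the Markov property gives $\rho=\phi$, and we take $\mu=\gamma_0\delta_\phi$. Then $\mathcal K^+=\lambda\,\xi\otimes\xi$ with
$$\lambda=\frac{2\phi}{1-\phi^2},\qquad \xi=\frac{(1+\phi)\sin(\omega/2)}{\sqrt{D_\phi}}.$$
Here $\xi^2\le1$ and $\|\xi\|^2=(1+\phi)/2$. At $\phi=0.9$ and $A^2=2.2$, convexity and (A.8) give
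$$\mathcal R\le0.2323+0.95(0.175)+0.05<0.45 .$$

## References

Akhiezer, N. I. (1964). The continual analogue of some theorems on Toeplitz matrices. *Ukrain. Mat. Zh.* 16, 445–462.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* 71, 75–90.

Chan, N. H., Chen, K. and Yau, C. Y. (2014). On the Bartlett correction of empirical likelihood for Gaussian long-memory time series. *Electron. J. Statist.* 8, 1460–1490.

Chan, R. H. and Strang, G. (1989). Toeplitz equations by conjugate gradients with circulant preconditioner. *SIAM J. Sci. Statist. Comput.* 10, 104–119.

Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. *J. Comput. Graph. Statist.* 17, 426–443.

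Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

Helson, H. and Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* 51, 107–138.

Hurvich, C. M. and Beltrao, K. I. (1993). Asymptotics for the low-frequency ordinates of the periodogram of a long-memory time series. *J. Time Ser. Anal.* 14, 455–472.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 501–509.

Liu, Y. and Chen, J. (2010). Adjusted empirical likelihood with high-order precision. *Ann. Statist.* 38, 1341–1362.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.

Monti, A. C. (1997). Empirical likelihood confidence regions in time series models. *Biometrika* 84, 395–405.

Moulines, E. and Soulier, P. (1999). Broadband log-periodogram regression of time series with long-range dependence. *Ann. Statist.* 27, 1415–1439.

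Nordman, D. J. and Lahiri, S. N. (2006). A frequency domain empirical likelihood for short- and long-range dependence. *Ann. Statist.* 34, 3019–3050.

Owen, A. B. (2001). *Empirical Likelihood.* Chapman and Hall.

Piyadi Gamage, R. D., Ning, W. and Gupta, A. K. (2016). Adjusted empirical likelihood for long-memory time series models. arXiv:1604.06170.

Subba Rao, S. and Yang, J. (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. *Ann. Statist.* 49, 2774–2802.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* 32, 1215–1221.

Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* 26, 205–219.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11, 109–111.

Yau, C. Y. (2012). Empirical likelihood in long-memory time series models. *J. Time Ser. Anal.* 33, 269–275.

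Yeung, M.-C. and Chan, R. H. (1993). Circulant preconditioners for Toeplitz matrices with piecewise continuous generating functions. *Math. Comp.* 61, 701–718.

Zhang, X. and Shao, X. (2016). On the coverage bound problem of empirical likelihood methods for time series. *J. R. Statist. Soc. B* 78, 395–421.
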